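\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large On the failure of the CLT for stationary Markov chains with trivial tail sigma field}

\bigskip\bigskip

Abstract
\end{center}

For every $N\geq2$ we construct a stationary Markov chain $(\xi_k)$ with trivial two-sided tail sigma field, and a function $f$, such that the variables $X_k=f(\xi_k)$ are $N$-tuplewise independent fair signs whose partial sums satisfy $|S_n|\leq600\sqrt{Nn}$ for all $n$, almost surely. For $n\geq N$ this bound is optimal up to the absolute constant. The example disproves a central limit theorem stated by Peligrad (2023) and answers a question of Bradley (2010). We also find the rate needed to repair that statement. For chains with trivial two-sided tail and bounded $E(S_n^2)/n$, a positive nonincreasing bound $a_n$ on $\|E(X_0|\xi_{-n},\xi_n)\|_\infty$ guarantees the central limit theorem if and only if $a_n=o(n^{-1/2})$.

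\smallskip

\noindent\textit{Keywords:} Markov chains, central limit theorem, tail sigma field, $N$-tuplewise independence, counterexamples.

\smallskip

\noindent\textit{Mathematics Subject Classification} (2020): 60F05, 60J05, 60G10.

\section{Introduction}

Let $S_n$ be the partial sums of a centered function of a stationary Markov chain. A basic question is which qualitative properties of the chain turn the bound $\sup_nE(S_n^2)/n<\infty$ into a central limit theorem (CLT). Reversibility with ergodicity is one such property (Kipnis and Varadhan, 1986), and Harris recurrence with aperiodicity is another (Chen, 1999). Under total ergodicity alone, Peligrad (2020a) obtained the CLT for $S_n$ centered at its conditional expectation given the two endpoints. Peligrad (2023) then stated that this centering can be dropped when the two-sided tail sigma field is trivial.

A parallel question concerns $N$-tuplewise independent sequences, in which any $N$ variables are independent. Bradley and Pruss (2009) gave, for every $N$, a stationary ergodic sequence of this kind without the CLT. For $N=5$, Bradley (2010) gave a $\pm1$-valued one which has trivial two-sided tail and is causal, that is, a function of the present and past of an i.i.d.\ sequence. He left open whether such examples exist for $N\geq6$. In both papers the failure of the CLT is detected through one moment of high order.

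In this paper we treat the two questions by one construction. For every $N$ we obtain a causal, $N$-tuplewise independent sequence of signs which is a function of a Markov chain with trivial two-sided tail, and for which $S_n/\sqrt n$ is \emph{uniformly bounded}. Thus the theorems of Peligrad (2023) do not hold as stated, and no finite order of independence restores them. The bound has the smallest possible order, $\sqrt N$. For a single value of $n$ and without stationarity, this order was obtained by Boppana, H\aa stad, Lee and Viola (2019). For $N=2$, a stationary example with bounded $S_n/\sqrt n$ comes from the classical Rudin--Shapiro sequence (see Bj\"orklund, 2026), but it has zero entropy and a nontrivial tail.

We then determine how much must be added to tail triviality. That assumption makes $E(X_0|\xi_{-n},\xi_n)$ tend to zero, with no rate. The uniform rate $o(n^{-1/2})$ is enough for the CLT, as a short consequence of Peligrad (2020a). Our example has rate $O(n^{-1/2})$. At any monotone rate which is not $O(n^{-1/2})$, a single chain can have every centered law of variance at most one as a subsequential limit.

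\section{Results}

Throughout, $(\xi_k)_{k\in\Z}$ is a stationary Markov chain on a Polish space, with marginal law $\pi$, and $f\in\mathbb{L}^2(\pi)$ has mean zero. We write
\[
X_k=f(\xi_k),\qquad S_n=X_1+\dots+X_n .
\]
Let $\F_n=\sigma(\xi_k,k\leq n)$ and $\F^n=\sigma(\xi_k,k\geq n)$. The two-sided tail sigma field is $\mathcal{T}_d=\cap_{n\geq1}(\F_{-n}\vee\F^n)$, and it is called trivial when all its events have probability $0$ or $1$. We shall use the condition
\begin{equation}
\sup_n E(S_n^2)/n<\infty \label{var}
\end{equation}
and the coefficients
\[
\delta_n=\|E(X_0|\F_{-n}\vee\F^n)\|_\infty=\|E(X_0|\xi_{-n},\xi_n)\|_\infty,\qquad n\geq1 .
\]
A \emph{limit law} is the limit in distribution of a subsequence of $S_n/\sqrt n$.

\begin{theorem}\label{main}
For every integer $N\geq2$ there are a stationary Markov chain on a compact metric space and a continuous function $f$ with values $\pm1$ such that:

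(a) $\mathcal{T}_d$ is trivial.

(b) $E(X_0)=0$, and any $N$ of the variables $X_k$ are independent. In particular, $E(S_n^2)=n$.

(c) $\delta_n\leq200\sqrt{N/n}$ for all $n\geq1$.

(d) $E(S_n|\xi_0,\xi_n)=S_n$ a.s.\ for all $n\geq1$.

(e) Almost surely, $|S_n|\leq600\sqrt{Nn}$ for all $n\geq1$.

(f) There are i.i.d.\ real variables $(\eta_k)_{k\in\Z}$ and a Borel map $\Phi$ such that $\xi_k=\Phi(\eta_k,\eta_{k-1},\dots)$ a.s.\ for all $k$.
\end{theorem}

By (b) and (e), every limit law has variance one and compact support, so none is normal. By the convergence of types theorem, no other deterministic centering and scaling gives a nondegenerate normal limit along any subsequence. Together with (a) and (f), this answers Bradley's question for all $N$.

The second result describes the role of the rate in (c).

\begin{theorem}\label{rates}
Let $(a_n)$ be positive and nonincreasing, and put $\Lambda=\limsup_n\sqrt n\,a_n$. Let $\mathcal{C}$ be the class of pairs $((\xi_k),f)$ for which $\mathcal{T}_d$ is trivial, (\ref{var}) holds, and $\delta_n\leq a_n$ for all $n$.

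(i) If $\Lambda<\infty$, then for each member of $\mathcal{C}$ there is $c\geq0$ such that every limit law is the law of some $cG+Y$, with $G$ standard normal and $|Y|\leq3\Lambda$ (no independence is asserted). In particular, if $\Lambda=0$ then $S_n/\sqrt n\Rightarrow N(0,c^2)$.

(ii) If $\Lambda>0$, then $\mathcal{C}$ has a member with $f$ bounded for which $S_n/\sqrt n$ does not converge in distribution and $E|S_n|/\sqrt n$ does not converge.

(iii) If $\Lambda=\infty$, then $\mathcal{C}$ has a member with $f$ bounded and $\limsup_nE(S_n^2)/n=1$ whose limit laws are exactly the laws with mean zero and variance at most one.
\end{theorem}

\subsection{Sharpness and comparison with earlier statements}

\head{The size of the partial sums}

Property (b) alone implies $\|S_n\|_\infty\geq\sqrt{Nn}/5$ for $n\geq N$, by a standard moment argument. Take $r=\lfloor N/2\rfloor\geq N/3$. All terms in the expansion of $E(S_n^{2r})$ are nonnegative. Those with $r$ distinct indices, each occurring twice, give
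\[
\|S_n\|_\infty^{2r}\geq E(S_n^{2r})\geq r!\,n(n-1)\cdots(n-r+1)\geq\Big(\frac{rn}{2e}\Big)^r\geq\Big(\frac{Nn}{25}\Big)^r .
\]
So only the absolute constant in (e) can be improved in this range.

\head{Projective criteria}

Corollary 10 in Peligrad (2020b) gives the CLT when $\sum_n\|E(X_0|\xi_{-n},\xi_n)\|_2^2<\infty$. In Theorem \ref{main} the terms of this series are $O(1/n)$, even with the supremum norm. Hence the exponent $2$ cannot be increased, whatever finite order of independence is assumed.

\head{Tail triviality}

We use the numbering of the arXiv version of Peligrad (2023). Theorems 1 and 2 there assert the CLT for chains with trivial $\mathcal{T}_d$, under (\ref{var}) and under uniform integrability of $S_n^2/n$, respectively. Both rest on Lemma 4 there, according to which $E(S_n|\F_0\vee\F^n)/\sqrt n\to0$ in $\mathbb{L}^1$. Theorem \ref{main} contradicts all three statements.

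The gap in the proof of that lemma follows the Skorohod representation of the pairs $(S_n/\sqrt n,(\xi_k)_{k\in\Z})$. The resulting copies of the trajectory have the same law and converge almost surely, but the proof takes them to be equal. The CLT for the two classes discussed in that paper, absolutely regular and $\rho^*$-mixing chains, has independent proofs and is not affected.

\section{Proofs}

For Theorem \ref{main} we split $\Z$ into nested random intervals and generate the sum over each interval from the sum over its parent, as in the dyadic scheme of Koml\'os, Major and Tusn\'ady (1975). Hypergeometric splitting would produce independent signs. We replace it by a truncated law with the same first $N$ moments. The state $\xi_k$ lists the intervals containing $k$, together with their sums. Hierarchies of blocks also underlie the examples of Bradley and Pruss (2009) and Bradley (2010), which rely on a parity constraint.

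Let $(\varepsilon_i)$ be independent fair signs and $b_n(s)=P(\varepsilon_1+\dots+\varepsilon_n=s)$. For $1\leq m<n$ and $b_n(s)>0$, let
\[
H(t)=H_{n,m,s}(t)=\frac{b_m(t)\,b_{n-m}(s-t)}{b_n(s)} .
\]
This is the law of the sum of the first $m$ signs, given that the first $n$ add up to $s$. From now on $N\geq2$ is fixed. The first lemma is a hypergeometric counterpart of the result of Boppana et al.\ (2019), and like theirs it uses duality with polynomials.

\begin{lemma}\label{trunc}
Let $W=\{t:|t-ms/n|\leq6\sqrt{Nn}\}$. There is a probability measure $\nu=\nu_{n,m,s}$ carried by $W$, with $H/2\leq\nu\leq3H/2$ on $W$, whose first $N$ moments are those of $H$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{trunc}.}
On the support of $H$ we have $|t-ms/n|\leq2m(n-m)/n\leq n/2$. If $n<16N$ we can therefore take $\nu=H$. Assume $n\geq16N$. We first show that every polynomial $p$ of degree at most $N$ satisfies
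\begin{equation}
\sum_{t\notin W}|p(t)|H(t)\leq\frac13\sum_t|p(t)|H(t). \label{poly}
\end{equation}

Pass to the variable $k=(t+m)/2$ and put $r=(n+s)/2$. Then $H$ becomes $h(k)=\binom mk\binom{n-m}{r-k}/\binom nr$, and $W$ becomes $\{|k-mr/n|\leq3\sqrt{Nn}\}$. We have
\[
\binom m{k+1}\binom m{k-1}\Big/\binom mk^2=\Big(1-\frac1{k+1}\Big)\Big(1-\frac1{m-k+1}\Big)\leq e^{-4/(m+2)},
\]
and similarly for the second binomial coefficient. Hence, when $k\pm1$ are in the support,
\[
h(k+1)h(k-1)/h(k)^2\leq e^{-16/(n+4)}\leq e^{-8/n}.
\]
The point $k_0=\lfloor(m+1)(r+1)/(n+2)\rfloor$ is a mode of $h$, and $|k_0-mr/n|\leq1$. Multiplying successive ratios, we obtain for $k'\geq k_0$ and integers $u\geq\sqrt{Nn}\geq8$ that
\begin{equation}
h(k'+u)\leq e^{-4u(u-1)/n}h(k')\leq e^{-3N}h(k'). \label{ratio}
\end{equation}

Let $d=\lceil\sqrt{n/N}\,\rceil$, so that $\sqrt{Nn}\leq Nd\leq\frac54\sqrt{Nn}$, and let $Bp(k)=p(k-d)$. On polynomials of degree at most $N$ we have $(1-B)^{N+1}=0$, and so
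\[
1=B^N\sum_{i=0}^N\binom{N+i-1}{i}(1-B)^i .
\]
Expanding the right side gives constants $c_j$ such that
\[
p(k)=\sum_{j=N}^{2N}c_j\,p(k-jd),\qquad \sum_j|c_j|\leq2^N\binom{2N}N\leq8^N .
\]
If $k>mr/n+3\sqrt{Nn}$, then $k-2Nd\geq k_0$, and (\ref{ratio}) yields
\[
|p(k)|h(k)\leq e^{-3N}\sum_j|c_j|\,|p(k-jd)|\,h(k-jd).
\]
Sum over such $k$ and treat the lower tail symmetrically. Since $2(8e^{-3})^N\leq128e^{-6}<1/3$, this proves (\ref{poly}).

By (\ref{poly}), the map $p|_W\mapsto\sum_{t\notin W}p(t)H(t)$ is a well defined linear functional of norm at most $1/2$ on a subspace of $\mathbb{L}^1(W,H)$. By the Hahn--Banach theorem it equals $\sum_{t\in W}p(t)g(t)H(t)$ for some $g$ with $|g|\leq1/2$. The measure $\nu=(1+g)H\mathbf{1}_W$ has the required properties. $\square$

\head{Finite trees}

An \emph{interval} is a set $I=(a,b]=\{a+1,\dots,b\}$ with $a<b$ integers. Put $q=4/3$. The \emph{level} of $I$ is the integer $i$ with $q^i\leq|I|<q^{i+1}$. Its \emph{middle half} is the real segment $I^\circ=[a+|I|/4,\,b-|I|/4]$. A \emph{marked interval} is a pair $(I,s)$ with
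\[
b_{|I|}(s)>0\quad\text{and}\quad|s|\leq100\sqrt{N|I|}.
\]

Let $U_{i,c}$ ($i\geq0$, $c\in\Z$) and $V_I$ ($I$ an interval) be independent and uniform on $[0,1]$. A marked interval $((a,b],s)$ of length $n\geq2$ and level $i$ is split as follows. We cut it at the integer $c$ of its middle half which minimizes $U_{i,c}$. With $m=c-a$, we use $V_{(a,b]}$ to draw $t$ from $\nu_{n,m,s}$. The two children are $((a,c],t)$ and $((c,b],s-t)$.

A child has length $\ell\in[n/4,3n/4]$, and the absolute value of its mark is at most
\[
\frac\ell n|s|+6\sqrt{Nn}\leq(50\sqrt3+12)\sqrt{N\ell}\leq100\sqrt{N\ell}.
\]
So the children are again marked intervals.

We draw $t$ in a particular way, by the splitting device of Nummelin (1978). For a child of length $\ell$, let $\psi(s)$ be $\ell s/n$ rounded toward zero to a multiple of $D=2\lceil4\sqrt\ell\,\rceil$. Let $Z$ be uniform on the integers $z\equiv\ell\pmod2$ with $|z|\leq\sqrt\ell$. To \emph{reset} this child means to give it the mark $\psi(s)+Z$, and to give the rest of $s$ to its sibling.

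Let $\lambda^-$ and $\lambda^+$ be the laws of $t$ when the left and the right child, respectively, is reset. For large $n$ they are carried by $W$, because $D+\sqrt\ell\leq7.8\sqrt n+2\leq6\sqrt{2n}$. Their atoms have mass $O(n^{-1/2})$. On their supports $|s|$, $|t|$ and $|s-t|$ are $O(\sqrt{Nn})$, so the de Moivre--Laplace local theorem bounds $\sqrt n\,H(t)$ below by a positive constant depending only on $N$. By Lemma \ref{trunc} there are $n_0$ and $\gamma\in(0,1/4)$, depending only on $N$, such that
\[
\nu_{n,m,s}\geq\gamma(\lambda^-+\lambda^+)\qquad\text{for }n\geq n_0 .
\]
For $n\geq n_0$ we reset the left child if $V_I\leq\gamma$ and the right child if $\gamma<V_I\leq2\gamma$. In both cases $Z$ is computed from $V_I$ and $\ell$ alone. If $V_I>2\gamma$, we draw $t$ from $(\nu-\gamma\lambda^--\gamma\lambda^+)/(1-2\gamma)$ by its quantile function, applied to the rescaled $V_I$. For $n<n_0$ we use the quantile function of $\nu$.

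A reset child has a mark $s'$ with $|s'|/\sqrt\ell\leq1+\frac{\sqrt3}2|s|/\sqrt n$, and $1/(1-\sqrt3/2)<8$. Moreover, $\psi(s)=0$ when $|s|\leq8\sqrt n$. Hence there is an integer $\rho=\rho(N)$ with the following property.

\medskip

\noindent(R) \emph{After $\rho$ consecutive resets along a line of descent, the last mark does not depend on the mark from which the line started.}

\medskip

Splitting $(I,s)$ repeatedly down to singletons gives a random finite set $T(I,s)$ of marked intervals, called nodes, which includes $(I,s)$. Denote its law by $Q_{I,s}$. The underlying intervals depend only on $I$ and $U$. A child has a smaller level than its parent, and siblings are disjoint. So the first split and the two resulting subtrees use disjoint families of the variables $U$ and $V$. Thus $T(I,s)$ is a branching process: given the children $(J,t)$ and $(J',t')$, their subtrees are independent with laws $Q_{J,t}$ and $Q_{J',t'}$.

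We say that a statement holds \emph{for all large} $I$ if it holds for all intervals containing some finite set, which may be random. The next lemma is a coupling from the past in the sense of Propp and Wilson (1996), with scale in the role of time.

\begin{lemma}\label{coal}
Almost surely, for every finite $F\subset\Z$ there is a marked interval $(J,t)$ with $J\supset F$ which belongs to $T(I,s)$ for all large $I$ and all marks $s$ of $I$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{coal}.}
We first ignore the marks. For a large integer $j$ put $R=q^j$ and $\Gamma_x=[(x-0.01)R,(x+0.01)R]$. The \emph{best points} of level $i$ are the integers $c\in[-4R,4R]$ with the smallest values of $U_{i,c}$. Let $E_j$ be the event that the following three conditions hold.
\begin{enumerate}
\item For $j+4\leq i\leq j+30$, each of $\Gamma_{-3},\Gamma_{-1},\Gamma_1,\Gamma_3$ contains one of the four best points of level $i$.
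\item The best point $u$ of level $j+2$ lies in $\Gamma_{0.4}$, and the best point $v$ of level $j+1$ lies in $\Gamma_{-0.4}$.
\item No interval of level greater than $j+30$ is cut in $[-4R,4R]$.
\end{enumerate}
These conditions are independent, and the probabilities of the first two have positive limits as $j\to\infty$. If an interval of level $i$ is cut at $c$, then $c$ minimizes $U_{i,\cdot}$ on $[c-q^i/4,c]$ or on $[c,c+q^i/4]$. This has probability at most $8q^{-i}$. So the third condition fails with probability at most
\[
9R\sum_{i>j+30}8q^{-i}=288\,q^{-31}<1/2 .
\]
Therefore $\liminf_jP(E_j)>0$. Since $E_j$ depends only on the levels above $j$, Kolmogorov's zero-one law shows that almost surely infinitely many $E_j$ occur.

Suppose that $E_j$ occurs. Call $(a,b]$ \emph{good} if
\[
a\in\Gamma_{-1}\cup(-\infty,-2.99R]\quad\text{and}\quad b\in\Gamma_1\cup[2.99R,\infty),
\]
and \emph{central} if $a\in\Gamma_{-1}$ and $b\in\Gamma_1$. Let $I=(a,b]$ be good and not central. Then $|I|\geq3.98R$, so its level $i$ is at least $j+4$. We claim that its cut $c$ lies in $\Gamma_{-1}\cup\Gamma_1$ or satisfies $|c|\geq2.99R$.

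For $i>j+30$ this follows from the third condition. For $i\leq j+30$, suppose the claim is false. Then $c$ lies strictly between two consecutive ones among the four best points of level $i$. Both have smaller $U$-values than $c$, so the whole of $I^\circ$ lies strictly between them. In particular $|I|\leq4.04R$, and by symmetry we may assume $a\in\Gamma_{-1}$. But then $I^\circ\supset[a+1.01R,\,a+2.98R]\supset\Gamma_1$, so $I^\circ$ contains one of the four best points. This is a contradiction.

By the claim, the child of $I$ containing $0$ is good. So the tree of every good interval contains a central interval $(a,b]$. Its length is in $[1.98R,2.02R]$, its level is $j+2$, and its middle half contains $[-0.49R,0.49R]$. It is therefore cut at $u$. The child $(a,u]$ has length in $[1.38R,1.42R]$ and level $j+1$, and its middle half contains $[-0.64R,0.04R]$. It is therefore cut at $v$. We conclude that $(v,u]$ descends from every good interval, hence from all large $I$.

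Now consider the intervals which contain $0$ and descend from all large $I$. Any two belong to a common tree, and the family is closed under taking the child containing $0$. Since infinitely many $E_j$ occur, they form a sequence $\{0\}=I_0\subset I_1\subset\cdots$ with union $\Z$, where $I_i$ is a child of $I_{i+1}$.

This sequence is determined by $U$. Given $U$, the events that $I_i$ is reset are independent, each with probability $\gamma$ once $|I_{i+1}|\geq n_0$. Almost surely, then, there are infinitely many $i$ for which $I_{i+\rho-1},\dots,I_i$ are all reset. By (R), such an $I_i$ has the same mark in every tree $T(I,s)$ in which $I_{i+\rho}$ occurs. $\square$

\bigskip

We also record an estimate valid for every stationary chain. If $1\leq k\leq n$ and $l=\min(k,n+1-k)$, then $\sigma(\xi_0,\xi_{n+1})\subset\F_{k-l}\vee\F^{k+l}$. Hence
\begin{equation}
\|E(S_n|\xi_0,\xi_{n+1})\|_\infty\leq\sum_{k=1}^n\delta_{\min(k,n+1-k)} . \label{bridge}
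\end{equation}
We shall combine this with
\begin{equation}
\sum_{k=1}^n\min(k,n+1-k)^{-1/2}\leq\int_0^n\min(x,n-x)^{-1/2}dx<3\sqrt n . \label{sum}
\end{equation}

\head{Proof of Theorem \ref{main}}

\medskip

\emph{The chain.} Let $\T$ be the set of marked intervals which belong to $T(I,s)$ for all large $I$ and all $s$. By Lemma \ref{coal}, $\T$ is an increasing union of finite trees $T(J,t)$ whose roots exhaust $\Z$. Call a property $\mathcal{A}$ of a tree \emph{local} if it depends only on the presence or absence of finitely many marked intervals. For all large $I$, the trees $T(I,s)$ and $\T$ agree on these. Consequently,
\begin{equation}
\lim_{h\to\infty}\ \sup_{(I,s):\ I\supset(-h,h]}\big|Q_{I,s}(\mathcal{A})-P(\T\in\mathcal{A})\big|=0 . \label{local}
\end{equation}

Let $(I_i(k),s_i(k))$, $i\geq0$, be the nodes of $\T$ containing $k$, in increasing order, and define
\[
\xi_k=\big(I_i(k)-k,\ s_i(k)\big)_{i\geq0},\qquad X_k=f(\xi_k)=s_0(k)\in\{-1,1\}.
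\]
Since $|I_i(k)|\leq4^i$, the state space can be taken to be a countable product of finite sets, on which $f$ is continuous. The splitting rule and the phrase ``for all large $I$'' are invariant under translations, so $(\xi_k)$ is stationary. The mark of each node is the sum of the $X_k$ over it.

For an interval $J$, let $\T_J$ be the set of nodes contained in $J$. Let $\mathcal{G}_J$ be generated by the events $\{(J',t')\in\T\}$ with $J'$ not a proper subset of $J$. Then $\xi_k$ is $\mathcal{G}_J$-measurable for $k\notin J$. Furthermore,
\begin{equation}
P(\T_J\in\cdot\,|\,\mathcal{G}_J)=Q_{J,t}\quad\text{on the event }\{(J,t)\in\T\}. \label{branch}
\end{equation}
Indeed, (\ref{branch}) is equivalent to a family of identities between probabilities of local properties. These hold for the finite trees by the branching property, and they pass to $\T$ by (\ref{local}).

\medskip

\emph{The Markov property.} The state $\xi_0$ determines the siblings $J_i=I_{i+1}(0)\setminus I_i(0)$ and their marks $t_i=s_{i+1}(0)-s_i(0)$. On the event $\{J_i=J\}$, the state $\xi_0$ and the subtrees $\T_{J_l}$, $l\neq i$, are $\mathcal{G}_J$-measurable. By (\ref{branch}), the conditional law of $\T_{J_i}$ given all of them is $Q_{J_i,t_i}$. So the subtrees $\T_{J_i}$ are conditionally independent given $\xi_0$.

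Now $(\xi_k)_{k>0}$ is a function of $\xi_0$ and the subtrees to the right of $0$, while $(\xi_k)_{k<0}$ is a function of $\xi_0$ and those to the left. Thus the past and the future are conditionally independent given $\xi_0$. By stationarity, $(\xi_k)$ is a homogeneous Markov chain.

\medskip

\emph{Proof of (a).} Let $(J(n),t(n))$ be the largest node with $0\in J(n)\subset\{-n+1,\dots,n-1\}$. For each possible value $(J,t)$, the event $\{(J(n),t(n))=(J,t)\}$ belongs to $\mathcal{G}_J$, and $\F_{-n}\vee\F^n\subset\mathcal{G}_J$.

Take $B\in\mathcal{T}_d$ and a local property $\mathcal{A}$ which involves only subsets of a finite set $F$. By (\ref{branch}),
\[
P\big(B,\ \T\in\mathcal{A},\ J(n)\supset F\big)=E\big(\mathbf{1}_B\,\mathbf{1}_{\{J(n)\supset F\}}\,Q_{J(n),t(n)}(\mathcal{A})\big).
\]
Since $J(n)$ increases to $\Z$, (\ref{local}) and dominated convergence give $P(B,\T\in\mathcal{A})=P(B)P(\T\in\mathcal{A})$. Hence $B$ is independent of $\T$, and so of itself.

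\medskip

\emph{Proof of (b).} For $0\leq d\leq n$ put
\[
\kappa_{n,d}(s)=E(\varepsilon_1\cdots\varepsilon_d\,|\,\varepsilon_1+\dots+\varepsilon_n=s).
\]
By exchangeability, $\binom nd\kappa_{n,d}(s)$ is the $d$-th elementary symmetric function of $n$ signs with sum $s$. Their power sums all equal $s$ or $n$. By Newton's identities, $\kappa_{n,d}$ is a polynomial in $s$ of degree at most $d$.

Let $x_k$ denote the mark of $\{k\}$ in $T(I,s)$. We show by induction on $n=|I|$ that
\begin{equation}
E\prod_{k\in A}x_k=\kappa_{n,|A|}(s)\qquad\text{for }A\subset I,\ |A|\leq N. \label{mom}
\end{equation}
This is clear for $n=1$. For $n\geq2$, condition on the first cut. Suppose the left child has length $m$, and the two children contain $d_1$ and $d_2$ points of $A$. By the branching property and the induction hypothesis, the conditional expectation equals
\[
\sum_t\kappa_{m,d_1}(t)\,\kappa_{n-m,d_2}(s-t)\,\nu_{n,m,s}(t).
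\]
The integrand is a polynomial in $t$ of degree at most $N$, so we may replace $\nu_{n,m,s}$ by $H_{n,m,s}$. The resulting sum is $\kappa_{n,d_1+d_2}(s)$, as one sees by conditioning the independent signs on the sum of the first $m$. This proves (\ref{mom}).

Take $I=(-h,h]$ and $s=0$. Sampling without replacement from a large balanced population approaches independent sampling, so $\kappa_{2h,d}(0)\to0$ for $d\geq1$. By (\ref{local}), $E\prod_{k\in A}X_k=0$ whenever $1\leq|A|\leq N$. For $\pm1$-valued variables this is equivalent to (b).

\medskip

\emph{Proof of (c).} Use (\ref{branch}) as in the proof of (a), and then (\ref{mom}) with $A=\{0\}$. This gives
\[
E(X_0|\F_{-n}\vee\F^n)=E\Big(\frac{t(n)}{|J(n)|}\,\Big|\,\F_{-n}\vee\F^n\Big).
\]
The parent of $J(n)$ contains $0$ and one of $\pm n$, so $|J(n)|\geq n/4$. Therefore $|t(n)|/|J(n)|\leq100\sqrt{N/|J(n)|}\leq200\sqrt{N/n}$.

\medskip

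\emph{Proof of (d) and (e).} The state $\xi_0$ determines the smallest node $(a,b]$ containing $0$ and $n$. For $k\in\{0,n\}$, consider the line of descent from $(a,b]$ to $\{k\}$. The sum $\sum_{a<l\leq k}X_l$ is $X_k$ plus the marks of the left siblings along this line, and these can be read from $\xi_k$. Subtracting the two sums shows that $S_n$ is a function of $(\xi_0,\xi_n)$, which is (d).

It follows that $S_n=S_{n+1}-X_{n+1}$ is also a function of $(\xi_0,\xi_{n+1})$. Now (c), (\ref{bridge}) and (\ref{sum}) give (e).

\medskip

\emph{Proof of (f).} Put
\[
\eta_k=\Big(\big(U_{i,\,k+\lceil q^{i+1}\rceil}\big)_{i\geq0},\ \big(V_{(k,k+l]}\big)_{l\geq1}\Big).
\]
These are i.i.d., and a Borel isomorphism makes them real valued. To find the nodes containing $k$ in a finite tree, we only split intervals $(a,b]$ containing $k$. At level $i$, such a split uses $V_{(a,b]}$, where $a<k$, and variables $U_{i,c}$ with $c<k+q^{i+1}$. All of these are coordinates of $(\eta_l)_{l\leq k}$. By Lemma \ref{coal}, $\xi_k$ is the coordinatewise limit, as $h\to\infty$, of the list of nodes containing $k$ in $T((k-h,k+h],0)$, translated by $-k$. This proves (f). $\square$

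\bigskip

Part (i) of Theorem \ref{rates} uses Theorem 1 of Peligrad (2020a), which we now recall. A chain is totally ergodic if every power of its transition operator is ergodic. This is the case when $\mathcal{T}_d$ is trivial.

\begin{theorem}[Peligrad, 2020a]\label{center}
If the chain is totally ergodic and (\ref{var}) holds, then for some $c\geq0$,
\[
\frac{S_n-E(S_n|\xi_0,\xi_n)}{\sqrt n}\Rightarrow N(0,c^2).
\]
\end{theorem}

For parts (ii) and (iii) we add independent coboundaries living on widely separated scales. This is a familiar device; see Herrndorf (1983), and Voln\'y (1990) for functions with many limit laws. The next lemma supplies summands for which both the variance and $\delta_n$ are controlled.

\begin{lemma}\label{block}
Let $\mu$ be a centered law with variance at most one and finite support in $[-\beta,\beta]$. Let $M\geq2$ and $\ell\geq1$ be integers, $n=M\ell$ and $L=Mn$. Let $\zeta_1,\dots,\zeta_M$ be independent with law $\mu$, and let $\bar\zeta$ be their average. There is a stationary, irreducible and aperiodic finite chain, with a centered functional $(Y_k)$ and partial sums $R_t$, such that:

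(1) $|Y_0|\leq2\beta M^{3/2}/\sqrt L$, and $E(Y_0|\F_{-t}\vee\F^t)=0$ for $t\geq L$.

(2) $E(R_t^2)\leq t$ for all $t$, and $\sup_t\|R_t\|_\infty<\infty$.

(3) The law of $R_n/\sqrt n$ is at least $(1-1/M)^2$ times the law of $\zeta_1-\bar\zeta$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{block}.}
Divide $\Z$ into cycles by a stationary renewal process with cycle lengths $1$ and $L$, each of probability $1/2$. Give each long cycle an independent copy of $(\zeta_1,\dots,\zeta_M)$ and number its sites $1,\dots,L$. The state is this vector together with the site number, with one extra state for short cycles. This chain is finite, irreducible and aperiodic, and each site number has probability $1/(L+1)$.

For $1\leq i\leq M$, the sites $(i-1)n+1,\dots,(i-1)n+\ell$ form the $i$-th \emph{ramp} of a long cycle. Put $Y_k=\sqrt n(\zeta_i-\bar\zeta)/\ell$ on this ramp, and $Y_k=0$ off the ramps. The bound in (1) follows. For $t\geq L$, the cycle containing $0$ lies strictly between $-t$ and $t$. Its vector is independent of the renewal process and of the other vectors, which completes the proof of (1).

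The sum over each complete cycle is zero, so $R_t$ is uniformly bounded. Given the renewal process, the long cycles make independent centered contributions to $R_t$. If $w_i$ is the fraction of the $i$-th ramp of a cycle lying in $(0,t]$, and $\bar w$ is their average, the contribution is $\sqrt n\sum_i(w_i-\bar w)\zeta_i$. Its variance is at most $n\sum_iw_i^2\leq n\sum_iw_i$. The expected total of the $w_i$ over all cycles is $tM/(L+1)\leq t/n$. This gives (2).

Finally, suppose that $0$ has site number $(i-1)n+u$ with $1\leq i<M$ and $\ell\leq u\leq n$. Then $R_n=\sqrt n(\zeta_{i+1}-\bar\zeta)$. These site numbers have total probability $(M-1)(n-\ell+1)/(L+1)\geq(1-1/M)^2$, which gives (3). $\square$

\head{Proof of Theorem \ref{rates}}

\medskip

For (i), write
\[
S_n=\big(S_n-E(S_n|\xi_0,\xi_n)\big)+E(S_{n-1}|\xi_0,\xi_n)+X_n
\]
and divide by $\sqrt n$. The first term converges in distribution to $N(0,c^2)$ by Theorem \ref{center}. The second is bounded by $3\Lambda+o(1)$, by (\ref{bridge}) and (\ref{sum}). The third tends to zero in $\mathbb{L}^2$. It remains to pass to a further subsequence along which the first two terms converge jointly.

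For (ii) and (iii), suppose we are given parameters $\mu_j,\beta_j,M_j$ as in Lemma \ref{block}, with $0<4\beta_jM_j^{3/2}<\Lambda$. We choose integers $t_j$ and multiples $L_j$ of $M_j^2$ inductively. Write $n_j=L_j/M_j$ and $y_j=2\beta_jM_j^{3/2}/\sqrt{L_j}$, starting from $n_0=y_0=1$. Let $Y^{(j)}$ and $R^{(j)}$ be given by the lemma. First take $t_j>n_{j-1}$ so large that
\[
\sum_{i<j}\sup_tE\big((R^{(i)}_t)^2\big)\leq t_j/j .
\]
Then take $L_j$ such that $n_j>t_j$ and
\[
y_j\leq\min\big(a_{L_j}/2,\ y_{j-1}/2,\ (jt_j)^{-1/2}\big).
\]
This is possible because, by monotonicity, $\sqrt L\,a_L$ has upper limit $\Lambda$ along the multiples of any fixed integer.

Let $(\xi_k)$ be the product of these chains, taken independent, and let $X_k=\sum_jY^{(j)}_k$. This is a bounded centered function of $\xi_k$. The first $j$ components form a finite irreducible aperiodic chain. Such a chain is absolutely regular, so its two-sided tail is trivial (Bradley, 2007, Proposition 5.17). If an event $A$ depends only on these components, independence and the reverse martingale theorem give $P(A|\F_{-n}\vee\F^n)\to P(A)$. These events form a generating algebra, so $\mathcal{T}_d$ is trivial.

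Given $t$, let $j$ be the first index with $L_j>t$. Lemma \ref{block}(1) gives
\[
\delta_t\leq\sum_{i\geq j}y_i\leq2y_j\leq a_{L_j}\leq a_t .
\]
Next, for every $j$ and $t_j\leq t\leq t_{j+1}$,
\begin{equation}
\frac1tE\big((S_t-R^{(j)}_t)^2\big)\leq\frac1j+t_{j+1}\sum_{i>j}y_i^2\leq\frac3j . \label{one}
\end{equation}
By Lemma \ref{block}(2), it follows that $\limsup_tE(S_t^2)/t\leq1$. So the pair belongs to $\mathcal{C}$. Also $E(S_{t_j}^2)/t_j\leq3/j+t_jy_j^2\leq4/j$, and hence $S_{t_j}/\sqrt{t_j}\to0$ in $\mathbb{L}^2$.

For (ii), take $M_j=2$ and $\mu_j$ uniform on $\{-\beta,\beta\}$, where $0<\beta<\min(1,\Lambda/12)$. By Lemma \ref{block}(3), $P(|R^{(j)}_{n_j}|\geq\beta\sqrt{n_j})\geq1/8$. Then (\ref{one}) gives $\liminf_jP(|S_{n_j}|\geq\beta\sqrt{n_j}/2)\geq1/8$. Comparing with the subsequence $(t_j)$ proves both assertions.

For (iii), let $\mathcal{M}$ be the set of centered laws with variance at most one. The finitely supported members are weakly dense in $\mathcal{M}$, as one sees by conditioning on finite partitions. Choose a countable dense family of them, let $(\mu_j)$ list each member infinitely often, and take $M_j=j+1$. Since $E(\bar\zeta^{\,2})\leq1/M_j$, Lemma \ref{block}(3) and (\ref{one}) show that each member of the family is a limit law. The set of limit laws is closed, so it contains $\mathcal{M}$. Conversely, $\limsup_tE(S_t^2)/t\leq1$ forces every limit law to belong to $\mathcal{M}$. As a limit law of variance one occurs, this upper limit equals one. $\square$

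\end{document}
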